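\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Dyd}{\mathbb D}
\newcommand{\Sch}{\mathfrak S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
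\newcommand{\br}[1]{\langle #1\rangle}

\title{Weyl Asymptotics and Sharp Localization\\ for Centered Second-Chaos Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far two features of Zhao's theorem on localized centered second-chaos operators can be improved: the operator ideal in the conclusion and the localizer $\varphi$ in the hypothesis. Consider the operator at fixed times, with envelope $N^{-\Gamma}$, as a map $H^\sigma(\R^d)\to H^\beta(\R^d)$, where
\[
 \Gamma>\frac d2,\qquad \beta<\Gamma-d,\qquad \sigma>d-\Gamma,\qquad
 \frac dp:=\Gamma-d+\sigma-\beta>0.
\]
Let $\varphi\in L^p$ if $p>2$, and $\varphi\in\ell^p(L^3)$ if $p\le2$. For sufficiently smooth order-zero amplitudes and arbitrary covariance synthesis maps obeying the envelope, the operator lies almost surely in the weak Schatten class $\Sch_{p,\infty}$.

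For white noise and every nondegenerate homogeneous symbol, we prove the matching almost sure Weyl law
\[
 j^{1/p}s_j\longrightarrow c\,\norm{\varphi}_{L^p},
\]
with a deterministic $c>0$. In this model $\varphi\in L^p$ is necessary for the weak Schatten bound. Moreover, a bounded, nonnegative, radially nonincreasing localizer gives a bounded operator exactly when it is $O(1/\log|x|)$.
\end{abstract}

\medskip
\noindent\textbf{Keywords.} Gaussian chaos; singular values; Weyl law; Cwikel inequality; integrated density of states; paracontrolled operators.

\medskip
\noindent\textbf{MSC 2020.} 60H25, 47B10, 47B80, 35P20, 60H15.

\section{Introduction}

Two classical facts govern the singular values of the deterministic operator $\varphi(x)\br D^{-\kappa}$ on $L^2(\R^d)$. When $p=d/\kappa>2$, Cwikel's inequality~\cite{Cwikel} bounds them by $C\norm\varphi_{L^p}j^{-1/p}$. Weyl's law shows that neither the rate nor the norm of $\varphi$ can be improved. We prove analogues of both facts for the localized centered second-chaos operators of Zhao~\cite{Z1}. The table lists what takes the place of each classical ingredient.

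\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Deterministic ingredient & Second-chaos substitute\\
\midrule
smoothing order $\kappa$ & effective order $\Gamma-d+\sigma-\beta$\\
averages of $\varphi$ on dyadic cubes & averages of a band-limited Wick product\\
maximal inequality & the same, with a variance bound on each scale\\
homogeneous principal symbol & stationary self-similar random operator\\
phase-space volume & integrated density of states\\
\bottomrule
\end{tabular}
\end{center}

Our conventions are as follows. We write $\Dyd=\{1,2,4,\dots\}$, $\widehat f(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\dd x$, $\br\xi=(1+|\xi|^2)^{1/2}$, and $a(D)$ for the Fourier multiplier with symbol $a$. A compact operator $A$ has singular values $s_1(A)\ge s_2(A)\ge\cdots$ and counting function $\fn(t,A)=\#\{j:s_j(A)>t\}$. The Schatten classes are $\Sch_r$, and the weak class $\Sch_{p,\infty}$ has the quasi-norm
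\[
 \norm A_{p,\infty}=\sup_jj^{1/p}s_j(A)=\sup_{t>0}t\,\fn(t,A)^{1/p}.
\]
For $p=\infty$ this means the operator norm. A sesquilinear form that does not come from an operator of the relevant class has infinite quasi-norm. Implicit constants never depend on dyadic scales or Galerkin cutoffs.

In~\cite{Z1}, two Gaussian legs at frequency $N$ are coupled to an input and an output through a kernel $k(n-q-\ell-\eta)$, where $k=\widehat\varphi\in L^1\cap L^2$. Under an envelope $N^{-\Gamma}$ with $\Gamma>d/2$, and hypotheses on the time dependence and the cutoffs, \cite[Theorem~3.11]{Z1} gives operator-norm convergence of the Galerkin approximations. The inputs have regularity $\sigma>\max\{0,d-\Gamma\}$ and the outputs have regularity $\beta<\Gamma-d$. Schatten norms enter that proof as a substitute for matrix dimension, and the condition $k\in L^2$ makes them finite. This raises two questions. In which ideal does the limit lie? How much localization is really needed?

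The operators originate in the paracontrolled analysis of Gubinelli--Koch--Oh~\cite{GKO}. The estimates in~\cite{Z1} and in its periodic companion~\cite{Z2} follow the random tensor method of Deng--Nahmod--Yue~\cite{DNY}. The closest spectral results known to us are in Zhao's later paper~\cite{Z3}, which gives almost sure two-sided singular value bounds and Schatten criteria for diagonally weighted chaos operators. That paper also derives Weyl constants in a critical regime, using frequency windows whose limiting singular value law is a mixture of one scalar law against the radial weight. Thus neither order-of-magnitude bounds of this kind nor the use of windows is new. We add exact asymptotics throughout the power-law range, an endpoint bound for arbitrary synthesis maps, and the sharp dependence on the localizer. In our range the rescaled noise oscillates on the same scale as the input, and the limit is the density of states of a stationary random operator.

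Several classical ideas are used. The sampling and perturbation arguments are in the manner of Birman--Solomyak~\cite{BS77,BS87}, and the use of dyadic cubes and a maximal function is in the manner of Rochberg--Semmes~\cite{RS}. Weak-$\ell^p$ bounds for independent random sequences go back to Marcus--Pisier~\cite{MP}. Cutting a stationary operator into independent boxes is standard for densities of states~\cite{PF}. Berestycki--Wong~\cite{BW} prove a Weyl law with a non-classical constant for a positive random measure. The logarithmic threshold reflects the familiar growth of the extremes of a stationary second chaos.

We work inside an open range of exponents containing that of~\cite{Z1} and make no claim about its boundary. As in~\cite{Z1}, the amplitudes have order zero, so oscillatory propagators are not covered.

\subsection{Main theorem}

Throughout we assume
\begin{equation}\label{eq:range}
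 \Gamma>\frac d2,\qquad \beta<\Gamma-d,\qquad \sigma>d-\Gamma,\qquad
 \kappa:=\Gamma-d+\sigma-\beta>0,\qquad p:=\frac d\kappa .
\end{equation}
The condition $\kappa>0$ is automatic when $\sigma\ge0$. Let $\cB[\varphi]$ be the sum of the centered blocks at fixed times, and put
\[
 \cT[\varphi]=\br D^{\beta}\,\cB[\varphi]\,\br D^{-\sigma}.
\]
The singular values of $\cT[\varphi]$ on $L^2$ are those of $\cB[\varphi]:H^\sigma\to H^\beta$. Set $\cE_p=L^p$ for $p>2$ and $\cE_p=\ell^p(L^3)$ for $p\le2$. The remaining terms are defined in Section~\ref{sec:model}.

\begin{theorem}[Main theorem, short form]\label{thm:main}
For every admissible family, of smoothness $K>4d$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $K>4\kappa$ and $\varphi\in\cE_p$, then $\norm{\cT[\varphi]}_{p,\infty}$ is $O(\norm\varphi_{\cE_p})$ in every finite $L^\gamma(\Omega)$.
\item If $|\varphi(x)|\lesssim1/\log(e+|x|)$, then the operator norm of $\cT[\varphi]$ has all moments.
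\end{enumerate}
For every nondegenerate self-similar white-noise family, these bounds are sharp in the following sense.
\begin{enumerate}[label=\textup{(\roman*)},resume]
\item If $\varphi\in\cE_p$, then almost surely the lower and upper limits of $j^{1/p}s_j(\cT[\varphi])$ are comparable to $\norm\varphi_{L^p}$, with deterministic constants. If the symbol is homogeneous, there is a deterministic $c_*>0$, independent of $\varphi$, such that
\[
 \lim_{j\to\infty}j\,s_j(\cT[\varphi])^p=c_*\int_{\R^d}|\varphi|^p\dd x\qquad\text{almost surely.}
\]
\item If $\varphi\in L^2_{\rm uloc}\setminus L^p$, then almost surely $\cT[\varphi]\notin\Sch_{p,\infty}$.
\item If $\varphi\ge0$ is bounded, radially nonincreasing, and not $O(1/\log|x|)$ at infinity, then $\cT[\varphi]$ is almost surely unbounded.
\end{enumerate}
\end{theorem}

For $p>2$, parts (i) and (iv) identify $L^p$ as the exact class of localizers for the weak Schatten bound. It contains all the localizers of~\cite{Z1}, since these lie in $L^2\cap L^\infty$. For the exponents $d=\Gamma=3$ singled out there, and the map $H^\sigma\to H^{\sigma-1}$ with $0<\sigma<1$, one finds $p=3$. When $p=2$ the constant $c_*$ is an explicit integral; see Proposition~\ref{prop:constant}.

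\subsection{Organization of the proof}

Section~\ref{sec:model} defines the operators. Section~\ref{sec:upper} dominates their singular values by a random sequence indexed by dyadic cubes, and proves (i) and (ii) as Theorem~\ref{thm:upper}. Section~\ref{sec:lower} constructs the density of states and proves (iii), (iv), and (v) as Theorems~\ref{thm:weyl}, \ref{thm:necessity}, and~\ref{thm:log}. Its final subsection returns to the Galerkin cutoffs and the Volterra operator of~\cite{Z1}.

\subsection{Admissible and self-similar families}\label{sec:model}

\subsubsection{Amplitudes and synthesis maps}

Fix $C_0\ge2$, and put
\[
 \mathcal A_N=\{\xi:N/C_0\le\br\xi\le C_0N\},\qquad
 \mathfrak D=\{(N,Q,M)\in\Dyd^3:Q,M\le C_0N\}.
\]
Let $W$ be an isonormal process on a real separable Hilbert space $\cH$, extended linearly to the complexification $\cH_{\mathbb C}$. The double integral is determined by $I_2(a\otimes b)=W(a)W(b)-\E[W(a)W(b)]$, and $\E|I_2(h)|^2\le2\norm h^2$.

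Let $K>4d$ be an integer. An \emph{admissible family of smoothness $K$} consists of
\begin{itemize}
\item linear contractions $S_{1,N},S_{2,N}:L^2(\R^d)\to\cH_{\mathbb C}$, for $N\in\Dyd$;
\item amplitudes $m_{N,Q,M}(\ell,\eta,q,n)$, for $(N,Q,M)\in\mathfrak D$, supported in $\mathcal A_N\times\mathcal A_N\times\mathcal A_Q\times\mathcal A_M$ and satisfying $\norm{m_{N,Q,M}(N\cdot,N\cdot,Q\cdot,M\cdot)}_{C^K}\le C_m$.
\end{itemize}
The two legs, and different scales, may be correlated in any way. This covers both the independent and the same-family models of~\cite{Z1} at fixed times, with Littlewood--Paley cutoffs on the input and output. We have absorbed the cutoffs into $m$, and the envelopes into the factor $N^{-\Gamma}$ below.

\subsubsection{Localizers and centered blocks}

Let $\cQ_L$ be the set of dyadic cubes of side $1/L$. Every localizer belongs to $L^2_{\rm uloc}$, meaning that $\sup_{I\in\cQ_1}\norm\varphi_{L^2(I)}<\infty$. For $p\le2$ we set
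\[
 \norm\varphi_{\cE_p}^p=\sum_{I\in\cQ_1}\norm\varphi_{L^3(I)}^p .
\]
For all $p$ one has $\norm\varphi_{L^p}\le\norm\varphi_{\cE_p}$. A \emph{step function} is a finite linear combination of indicators of dyadic cubes. Step functions are dense in every $\cE_p$.

Let $\mathcal S_0$ be the space of functions whose Fourier transform is in $C_c^\infty$. For $f,g\in\mathcal S_0$ and $k=\widehat\varphi$, define
\begin{equation}\label{eq:block}
\begin{aligned}
 \br{B_{N,Q,M}f,g}&=N^{-\Gamma}I_2\bigl((S_{1,N}\otimes S_{2,N})h\bigr),\\
 h(\ell,\eta)&=\iint m_{N,Q,M}(\ell,\eta,q,n)\,k(n-q-\ell-\eta)\,\widehat f(q)\overline{\widehat g(n)}\dd q\dd n .
\end{aligned}
\end{equation}
If $k$ is only a distribution, insert $k(z)=\int\varphi(y)e^{-2\pi iy\cdot z}\dd y$ and integrate in $y$ last. We put $\cB[\varphi]=\sum_{\mathfrak D}B_{N,Q,M}$. By Lemma~\ref{lem:repr}, this is almost surely a well-defined form on $\mathcal S_0\times\mathcal S_0$. It is linear in $\varphi$.

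\subsubsection{Self-similar white-noise families}

Let $W_1,W_2$ be white noises on $\R^d$, either independent or equal. Choose $S_{j,N}$ so that $W(S_{j,N}a)=W_j(\widehat a)$. Let $\fm\in C^\infty(\R^{4d}\setminus\{0\})$ satisfy
\begin{equation}\label{eq:symbol}
 \fm(2\zeta)=2^{-\Gamma}\fm(\zeta),\qquad
 \operatorname{supp}\fm\subset\{|\ell|\le C|\eta|,\ |\eta|+|q|+|n|\le C|\ell|\},
\end{equation}
and let $\fm_0\in C^\infty(\R^{4d})$ agree with $\fm$ outside a bounded set. A Littlewood--Paley decomposition in $\ell,q,n$ writes $\fm_0=\sum N^{-\Gamma}m_{N,Q,M}$. For large $C_0$ this is an admissible family of every smoothness, because $|\partial^\alpha\fm_0|\lesssim\br\ell^{-\Gamma-|\alpha|}$. We call it \emph{self-similar}. When $W_1=W_2$ we take the symbols symmetric in $(\ell,\eta)$, which loses nothing. The isometry then reads $\E|I_2|^2=\iota\norm h_2^2$, with $\iota=1$ for independent noises and $\iota=2$ for equal noises.

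The family is \emph{nondegenerate} if $\fm$ does not vanish identically on the hyperplane $n=q+\ell+\eta$. It is \emph{homogeneous} if $\fm(a\zeta)=a^{-\Gamma}\fm(\zeta)$ for all $a>0$.

The basic model of~\cite{Z1}, with amplitude one, white noise, and envelope $N^{-\Gamma}$, has
\begin{equation}\label{eq:example}
 \fm=\sum_{N\in2^{\mathbb Z}}N^{-\Gamma}\rho_0(\ell/N)\rho_0(\eta/N)\,\phi_1(q/N)\phi_2(n/N).
\end{equation}
Here $\rho_0$ is a nonzero even annular cutoff, and $\phi_1,\phi_2$ are the low-pass cutoffs obtained by summing in $Q$ and $M$. This symbol is nondegenerate, as one sees at $q=n=0$, $\eta=-\ell$. Replacing the sum by $\int_0^\infty\dd N/N$ gives a homogeneous example.

\section{Cube averages and the weak Schatten bound}\label{sec:upper}

\subsection{Reduction to scalar Wick products}

\begin{lemma}[Standard inequalities]\label{lem:standard}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
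\item For compact operators, $\fn(t+t',A+B)\le\fn(t,A)+\fn(t',B)$ and $\fn(t,A)\le t^{-2}\norm A_{\Sch_2}^2$. Also $\sum_j|s_j(A)-s_j(B)|^2\le\norm{A-B}_{\Sch_2}^2$.
\item If $0<\mu\le1$ and $\mu<r\le\infty$, then $\norm{\sum_iA_i}_{r,\infty}^\mu\lesssim\sum_i\norm{A_i}_{r,\infty}^\mu$.
\item Let $Z$ lie in the sum of the Wiener chaoses of order at most $m$. Then $\norm Z_{L^\gamma}\lesssim_m\gamma^{m/2}\norm Z_{L^2}$ for $\gamma\ge2$. If $Z$ is real, then $\operatorname{Var}Z\le\E\norm{\nabla Z}_\cH^2$, where $\nabla$ is the Malliavin derivative.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) consists of the inequalities of Ky Fan, Chebyshev, and Mirsky; see~\cite{BS87,Bhatia}. For (ii), the functional $A\mapsto\sum_{i\le j}s_i(A)^\mu$ is subadditive~\cite[Theorem~4.7]{FK}, and it lies between $j\,s_j(A)^\mu$ and $Cj^{1-\mu/r}\norm A_{r,\infty}^\mu$. Part (iii) consists of hypercontractivity and the Gaussian Poincar\'e inequality; see~\cite{Janson,Nualart}.
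\end{proof}

Choose $\chi\in C_c^\infty((1/(2C_0),2C_0))$ with $0\le\chi\le1$ and $\chi=1$ on $[1/C_0,C_0]$. Put $\chi_N(\xi)=\chi(\br\xi/N)$, $P_N=\chi_N(D)$, and $\tau_af=f(\cdot+a)$. For $\nu=(\nu_1,\dots,\nu_4)\in(4C_0)^{-1}\mathbb Z^{4d}$ and $j=1,2$, define
\[
 e_{j,y}(\ell)=\chi_N(\ell)e^{2\pi i\ell\cdot(y+\nu_j/N)},\qquad
 \psi_j(y)=W(S_{j,N}e_{j,y}),\qquad
 V_{N,\nu}=\psi_1\psi_2-\E[\psi_1\psi_2].
\]

\begin{lemma}[Physical representation]\label{lem:repr}
There are coefficients $c_\nu=c_\nu(N,Q,M)$ with $|c_\nu|\lesssim C_m\br\nu^{-K}$ such that
\begin{equation}\label{eq:repr}
 B_{N,Q,M}=N^{-\Gamma}\sum_\nu c_\nu\,\tau_{\nu_4/M}P_M\,\varphi V_{N,\nu}\,P_Q\tau_{\nu_3/Q}.
\end{equation}
Uniformly in $\nu$, for $F\in L^1\cap L^2$,
\begin{equation}\label{eq:fields}
 \E|\psi_j(y)|^2\lesssim N^d,\qquad
 \Bigl\|\int F(y)S_{j,N}e_{j,y}\dd y\Bigr\|\le\norm F_2,\qquad
 \E\Bigl|\int FV_{N,\nu}\Bigr|^2\lesssim N^d\norm F_2^2 .
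\end{equation}
Almost surely, $\cB[\varphi]$ is defined on all of $\mathcal S_0\times\mathcal S_0$.
\end{lemma}

\begin{proof}
As in~\cite[Lemma~2.10]{Z1}, expand the rescaled amplitude in a Fourier series on $[-2C_0,2C_0]^{4d}$. This gives
\[
 m_{N,Q,M}=\chi_N(\ell)\chi_N(\eta)\chi_Q(q)\chi_M(n)\sum_\nu c_\nu
 e^{2\pi i(\nu_1\cdot\ell/N+\nu_2\cdot\eta/N+\nu_3\cdot q/Q+\nu_4\cdot n/M)} .
\]
Substitution in~\eqref{eq:block} yields
\[
 h=\sum_\nu c_\nu\int\varphi(y)\,(P_Q\tau_{\nu_3/Q}f)(y)\,\overline{(P_M\tau_{-\nu_4/M}g)(y)}\;e_{1,y}\otimes e_{2,y}\dd y .
\]
This converges absolutely, since $K>4d$ and $\varphi\in L^2_{\rm uloc}$, and it proves~\eqref{eq:repr}.

The first bound in~\eqref{eq:fields} follows from $\norm{e_{j,y}}_2^2\lesssim N^d$, and the second from Plancherel's theorem. The third expectation is at most $2\iint\chi_N(\ell)^2\chi_N(\eta)^2|\widehat F(-\ell-\eta)|^2\dd\ell\dd\eta\lesssim N^d\norm F_2^2$.

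Let $\Theta_1,\Theta_2$ be convolutions with Schwartz functions $\vartheta_1,\vartheta_2$. By~\eqref{eq:fields}, the integral kernel $G$ of $\Theta_1\varphi V_{N,\nu}\Theta_2$ satisfies
\begin{equation}\label{eq:kernel}
 \E\int|G(x,x')|^2\dd x'\lesssim N^d\norm{\vartheta_2}_2^2\int|\vartheta_1(x-y)|^2|\varphi(y)|^2\dd y .
\end{equation}
For the terms of~\eqref{eq:repr}, the right side is $O_{Q,M,\varphi}(N^d)$ uniformly in $x$ and $\nu$. Since $\Gamma>d/2$, the sum over $N$ and $\nu$ almost surely converges absolutely in the Hilbert--Schmidt operators from $L^2$ to $L^2(\br x^{-d-1}\dd x)$. For given $f,g\in\mathcal S_0$, only finitely many pairs $(Q,M)$ contribute.
\end{proof}

\subsection{Sampling and cube averages}

Fix a triple and an index $\nu$, and write $L=\min\{Q,M\}$ and $R=\max\{Q,M\}$. Let $\Pi_R=\rho(D/R)$, where $\rho\in C_c^\infty$ is real, even, and equal to one on $\{|\xi|\le4C_0\}$. The function $P_Qf\,\overline{P_Mg}$ is unchanged by $\Pi_R$. Hence
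\begin{equation}\label{eq:U}
 P_M\,\varphi V_{N,\nu}\,P_Q=(NR)^{d/2}P_MUP_Q,\qquad U:=(NR)^{-d/2}\Pi_R(\varphi V_{N,\nu}),
\end{equation}
where $U$ acts by multiplication. We may assume $\varphi\ne0$. Fix $d_*>d\max\{1,2/p\}$. For $I\in\cQ_L$ with center $x_I$, put
\[
 w_I(y)=\br{L(y-x_I)}^{-d_*},\qquad
 a_I^2=L^d\int w_I|\varphi|^2,\qquad
 X_I^2=L^d\int_I|U|^2,\qquad
 Y_I=\frac{X_I}{a_I}.
\]
A \emph{chain} is a choice, for each $L$ in some subset of $\Dyd$, of one index $\nu$ and one triple with $\min\{Q,M\}=L$. It determines functions $U_L$ and the random sequence
\[
 \mathbf X=(L^{-\kappa}X_I)_{L,\ I\in\cQ_L}.
\]

\begin{lemma}[Sampling]\label{lem:sampling}
For every chain and $0<r\le\infty$,
\[
 \Bigl\|\bigoplus_LL^{-\kappa}P_MU_LP_Q\Bigr\|_{r,\infty}\lesssim\norm{\mathbf X}_{\ell^{r,\infty}} .
\]
\end{lemma}

\begin{proof}
Treat the summands with $Q\le M$ and with $Q>M$ separately, and take adjoints of the latter. It then suffices to estimate $\bigoplus_LL^{-\kappa}U_LP_L$. Expand the entire function $P_Lf$ in its Taylor series at $x_I$ on each cube $I$. This gives $U_LP_L=\sum_\alpha\mathsf E_\alpha\Sigma_\alpha/\alpha!$, where
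\[
 \Sigma_\alpha f=\bigl(L^{-d/2-|\alpha|}\partial^\alpha P_Lf(x_I)\bigr)_{I\in\cQ_L},\qquad
 \mathsf E_\alpha\delta_I=L^{d/2}\one_I(x)U_L(x)\,(L(x-x_I))^\alpha .
\]
By the Plancherel--P\'olya and Bernstein inequalities, $\norm{\Sigma_\alpha}_{L^2\to\ell^2}\le C^{1+|\alpha|}$. The vectors $\mathsf E_\alpha\delta_I$ are orthogonal and have norm at most $X_I$. So the $\alpha$-th term of the direct sum has quasi-norm at most $C^{1+|\alpha|}\norm{\mathbf X}_{\ell^{r,\infty}}/\alpha!$. Now sum by Lemma~\ref{lem:standard}(ii).
\end{proof}

\begin{lemma}[Variance on one scale]\label{lem:variance}
One has $\norm{Y_I}_{L^\gamma}\lesssim\gamma$ for $\gamma\ge2$. For every even integer $r\ge2$ and every finite $\mathcal F\subset\cQ_L$,
\[
 \operatorname{Var}\sum_{I\in\mathcal F}Y_I^r\lesssim_r\#\mathcal F .
\]
The constants are independent of $\varphi$, of $\nu$, and of the triple.
\end{lemma}

\begin{proof}
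Let $\pi_R$ be the convolution kernel of $\Pi_R$. For $x\in I$ we have $\br{R(x-y)}\gtrsim\br{L(y-x_I)}$, because $R\ge L$. Therefore
\begin{equation}\label{eq:pi}
 \int_I|\pi_R(x-y)|^2\dd x\lesssim R^dw_I(y)^2 .
\end{equation}
By~\eqref{eq:fields}, $\E|U(x)|^2\lesssim R^{-d}\int|\pi_R(x-y)|^2|\varphi(y)|^2\dd y$. Thus $\E X_I^2\lesssim a_I^2$. Minkowski's inequality and hypercontractivity for $U(x)$ give the moment bound.

Let $Z=\sum_{I\in\mathcal F}Y_I^r$. Differentiation gives
\[
 \nabla Z=r\operatorname{Re}\int G(y)\varphi(y)N^{-d/2}\bigl(\psi_2(y)S_{1,N}e_{1,y}+\psi_1(y)S_{2,N}e_{2,y}\bigr)\dd y,
\]
where
\[
 G=R^{-d/2}L^d\sum_{I\in\mathcal F}Y_I^{r-2}a_I^{-2}\,\Pi_R(\one_I\overline U).
\]
Since $\norm{\one_IU}_2=L^{-d/2}a_IY_I$, Cauchy--Schwarz and~\eqref{eq:pi} give $|G|\lesssim L^{d/2}\sum_IY_I^{r-1}a_I^{-1}w_I$. As $\sum_Iw_I\lesssim1$, it follows that
\[
 |G|^2\lesssim L^d\sum_{I\in\mathcal F}Y_I^{2r-2}a_I^{-2}w_I .
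\]
We apply the second bound in~\eqref{eq:fields} for each fixed realization and obtain
\[
 \norm{\nabla Z}^2\lesssim\sum_{I\in\mathcal F}a_I^{-2}L^d\int w_I|\varphi|^2\;Y_I^{2r-2}N^{-d}\bigl(|\psi_1|^2+|\psi_2|^2\bigr)\dd y .
\]
The random factor in the integrand has bounded expectation, by Cauchy--Schwarz. Each summand therefore has expectation $O(1)$, and the Poincar\'e inequality applies.
\end{proof}

\begin{lemma}[Maximal function]\label{lem:maximal}
Let $\varphi^\sharp(x)=\sup\{a_I:L\in\Dyd,\ x\in I\in\cQ_L\}$. Then $\norm{\varphi^\sharp}_{L^p}\lesssim\norm\varphi_{\cE_p}$.
\end{lemma}

\begin{proof}
The function $(\varphi^\sharp)^2$ is dominated by the Hardy--Littlewood maximal function of $|\varphi|^2$. Hence $\norm{\varphi^\sharp}_{L^r}\lesssim\norm\varphi_{L^r}$ for every $r>2$, which settles the case $p>2$.

For $p\le2$ we have $(\varphi^\sharp)^p\le\sum_{I\in\cQ_1}((\one_I\varphi)^\sharp)^p$, so we may assume that $\varphi$ is supported in $[0,1]^d$. On a fixed large ball, use the case $r=3$ and H\"older's inequality. Outside it, $\varphi^\sharp(x)\lesssim|x|^{-d_*/2}\norm\varphi_2$, and $pd_*/2>d$.
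\end{proof}

The next estimate takes a supremum over all thresholds without any independence between scales. The deviations from the mean turn out to be absolutely summable.

\begin{proposition}[The random sequence]\label{prop:sequence}
Let $1\le\gamma<\infty$. Uniformly over all chains,
\[
 \bigl\|\norm{\mathbf X}_{\ell^{p,\infty}}\bigr\|_{L^\gamma}\lesssim_\gamma\norm\varphi_{\cE_p},\qquad
 \bigl\|\norm{\mathbf X}_{\ell^\infty}\bigr\|_{L^\gamma}\lesssim_\gamma\norm{\varphi(x)\log(e+|x|)}_{L^\infty}.
\]
\end{proposition}

\begin{proof}
Let $\varphi\in\cE_p$, and let $f^*$ be the decreasing rearrangement of $\varphi^\sharp$ on $(0,\infty)$. For each $L$, list the cubes of $\cQ_L$ in decreasing order of $a_I$. Let $\mathcal F_{L,i}$, $i\ge0$, consist of the cubes in positions $2^i,\dots,2^{i+1}-1$, and let $\bar a_{L,i}$ be the largest $a_I$ in this group. Since $\varphi^\sharp\ge a_I$ on $I$,
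\begin{equation}\label{eq:rearr}
 \bar a_{L,i}\le f^*\quad\text{on the interval }(2^{i-1}L^{-d},\,2^iL^{-d}).
\end{equation}
These intervals are disjoint as $i$ varies with $L$ fixed. They are also disjoint as $L$ varies with $i$ fixed.

Fix an even integer $r>p$. By Lemma~\ref{lem:variance} and hypercontractivity,
\[
 \sum_{I\in\mathcal F_{L,i}}Y_I^r\le2^i(C+\Delta_{L,i}),
\]
where $\Delta_{L,i}\ge0$ is $O(2^{-i/2})$ in every finite $L^\gamma(\Omega)$. For $t>0$ put $x_{L,i}=L^{-\kappa}\bar a_{L,i}/t$. The number of $I\in\mathcal F_{L,i}$ with $L^{-\kappa}X_I>t$ is at most
\[
 2^i\min\{1,x_{L,i}^r(C+\Delta_{L,i})\}\lesssim2^i\min\{1,x_{L,i}^r\}+2^ix_{L,i}^p\Delta_{L,i}^{p/r}.
\]
By~\eqref{eq:rearr} and $\kappa r>d$, the first terms sum to at most
\[
 2\int_0^\infty\sum_LL^d\min\bigl\{1,(L^{-\kappa}f^*(v)/t)^r\bigr\}\dd v\lesssim t^{-p}\norm{\varphi^\sharp}_p^p .
\]
Since $\kappa p=d$, we conclude that
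\[
 \norm{\mathbf X}_{\ell^{p,\infty}}^p\lesssim\norm{\varphi^\sharp}_p^p+\sum_{i\ge0}\sum_L2^iL^{-d}\bar a_{L,i}^p\,\Delta_{L,i}^{p/r}.
\]
For fixed $i$, \eqref{eq:rearr} gives $\sum_L2^iL^{-d}\bar a_{L,i}^p\le2\norm{\varphi^\sharp}_p^p$. So each $L^\gamma$ norm of the double sum is at most $C_\gamma\norm{\varphi^\sharp}_p^p\sum_i2^{-ip/(2r)}$. Lemma~\ref{lem:maximal} completes the first estimate.

Now let $|\varphi(x)|\le1/\log(e+|x|)$. The inequality $\log(e+|x_I|)\le\log(e+|y|)(1+\log(1+|y-x_I|))$ gives $a_I\lesssim1/\log(e+|x_I|)$. Lemma~\ref{lem:variance} gives $\mathbb P(Y_I>t)\le Ce^{-ct}$. Hence $Y_*=\sup_{L,I}Y_I/\log(e+L+|x_I|)$ satisfies, for large $t$,
\[
 \mathbb P(Y_*>t)\le C\sum_L\sum_{I\in\cQ_L}(e+L+|x_I|)^{-ct}\lesssim e^{-ct/2}.
\]
Finally, $L^{-\kappa}X_I\lesssim L^{-\kappa}\log(e+L)\,Y_*\lesssim Y_*$.
\end{proof}

\subsection{Dyadic assembly}

\begin{theorem}[Upper bounds]\label{thm:upper}
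Assume~\eqref{eq:range}, let the family be admissible, and let $1\le\gamma<\infty$. Then
\begin{align}
 \bigl\|\norm{\cT[\varphi]}_{p,\infty}\bigr\|_{L^\gamma}&\lesssim_\gamma C_m\norm\varphi_{\cE_p}\qquad\text{if }K>4\max\{d,\kappa\},\label{eq:cwikel}\\
 \bigl\|\norm{\cT[\varphi]}_{\rm op}\bigr\|_{L^\gamma}&\lesssim_\gamma C_m\norm{\varphi(x)\log(e+|x|)}_{L^\infty}.\label{eq:logupper}
\end{align}
The implicit constants depend on the family only through $C_0$ and $K$.
\end{theorem}

\begin{proof}
Insert~\eqref{eq:repr} and~\eqref{eq:U}. Group the terms according to $\nu$ and the ratios $N/R=2^{i_1}$ and $M/Q=2^{i_2}$, where $i_1\ge-\log_2C_0$. Each group is a chain. Its term at scale $L$ carries the weight
\[
 M^\beta Q^{-\sigma}N^{d/2-\Gamma}R^{d/2}
 =2^{-i_1(\Gamma-d/2)}L^{-\kappa}\times
 \begin{cases}2^{-i_2(\Gamma-d-\beta)},&i_2\ge0,\\ 2^{-|i_2|(\Gamma-d+\sigma)},&i_2<0.\end{cases}
\]
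By~\eqref{eq:range}, this is $O(2^{-\delta(|i_1|+|i_2|)}L^{-\kappa})$ for some $\delta>0$. Along a chain, the supports of the $\chi_Q$ have bounded overlap. So the map
\[
 f\longmapsto\bigl(Q^\sigma\br D^{-\sigma}\one_{\operatorname{supp}\chi_Q}(D)\,\tau_{\nu_3/Q}f\bigr)_L
\]
is uniformly bounded from $L^2$ to $\bigoplus_LL^2$, and the same holds on the output side. The contribution $\cT_{\nu,i_1,i_2}$ of the chain thus factors through the direct sum of Lemma~\ref{lem:sampling}. For $r\in\{p,\infty\}$ we get
\[
 \norm{\cT_{\nu,i_1,i_2}}_{r,\infty}\lesssim C_m\br\nu^{-K}2^{-\delta(|i_1|+|i_2|)}\norm{\mathbf X_{\nu,i_1,i_2}}_{\ell^{r,\infty}} .
\]
The assumption on $K$ allows a choice of $\mu\le1$ with $4d/K<\mu<r$. Sum by Lemma~\ref{lem:standard}(ii), and apply Minkowski's inequality in $L^{\gamma/\mu}(\Omega)$ together with Proposition~\ref{prop:sequence}.
\end{proof}

\section{Frequency windows, Weyl asymptotics, and lower bounds}\label{sec:lower}

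Until Section~\ref{sec:volterra}, the family is self-similar and nondegenerate. For nonincreasing functions from $(0,\infty)$ to $[0,\infty)$, we write $F_L\Rightarrow F$ if $F$ is right-continuous and $F_L\to F$ at every continuity point of $F$. By monotonicity, it suffices to check convergence on a dense set. It implies $\liminf F_L\ge F$ everywhere. We also write
\[
 F[\varphi](t)=\int_{\{\varphi\ne0\}}F\bigl(t/|\varphi(x)|\bigr)\dd x .
\]

\subsection{The density of states in one window}

\begin{lemma}[Stability of counting functions]\label{lem:stability}
Let $A_L$ and $A_L^i$ be compact operators, with $L$ running through a sequence tending to infinity. Suppose that $L^{-d}\fn(\cdot,A_L^i)\Rightarrow F_i$ for each $i$, and that for every $\delta>0$,
\[
 \eps_i(\delta):=\limsup_LL^{-d}\fn(\delta,A_L-A_L^i)\longrightarrow0\qquad(i\to\infty).
\]
Then there is an $F$ such that $F_i\Rightarrow F$ and $L^{-d}\fn(\cdot,A_L)\Rightarrow F$.
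\end{lemma}

\begin{proof}
Let $\overline F$ and $\underline F$ be the upper and lower limits of $L^{-d}\fn(\cdot,A_L)$, and let $t>2\delta$. Apply Ky Fan's inequality at continuity points of $F_i$ in $(t,t+\delta)$ and in $(t-\delta,t)$. This gives
\[
 \overline F(t+2\delta)-\eps_i(\delta)\le F_i(t)\le\underline F(t-2\delta)+\eps_i(\delta).
\]
Hence $\overline F$ is finite, and $\overline F(t+2\delta)\le\liminf_iF_i(t)\le\limsup_iF_i(t)\le\underline F(t-2\delta)$. Both claims follow with $F(t)=\overline F(t+)$.
\end{proof}

A \emph{window} is a function $\theta\in C_c^\infty(\R^d\setminus\{0\})$ with $0\le\theta\le1$. Put
\[
 A_{L,\theta}[\varphi]=L^\kappa\,\theta(D/L)\,\cT[\varphi]\,\theta(D/L).
\]

\begin{proposition}[One window]\label{prop:window}
For each window there is a deterministic $F_\theta$ such that, for every step function $\varphi$, almost surely
\[
 L^{-d}\fn(\cdot,A_{L,\theta}[\varphi])\Rightarrow F_\theta[\varphi]\qquad(L\to\infty,\ L\in\Dyd).
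\]
For a homogeneous symbol this also holds along $L_0\Dyd$, for any fixed $L_0>0$, with the same $F_\theta$. For some window, $F_\theta\not\equiv0$.
\end{proposition}

\begin{proof}
Constants may depend on $\theta$ and $\varphi$.

\emph{Step 1: rescaling.} Conjugate by the unitary dilation $f\mapsto L^{-d/2}f(\cdot/L)$, and dilate the white noises in the same way. Note that $\kappa+2d+\beta-\sigma-\Gamma=d$. For large $L$, the dilated operator $A_L$ therefore has as its Fourier kernel the double integral in $(\ell,\eta)$ of
\[
 h_L(\ell,\eta,q,n)\,L^dk\bigl(L(n-q-\ell-\eta)\bigr),
\]
where
\[
 h_L=\theta(n)\theta(q)\,(L^{-2}+|n|^2)^{\beta/2}(L^{-2}+|q|^2)^{-\sigma/2}\,\fm .
\]
These functions and their limit $h_\infty$ are supported where $|q|,|n|\lesssim1$, and
\begin{equation}\label{eq:hbounds}
 |h_\infty|+|\partial h_\infty|+L^2|h_L-h_\infty|\lesssim\br\ell^{-\Gamma}.
\end{equation}
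The dilated noises depend on $L$. This causes no difficulty, since the almost sure statements below use only the first Borel--Cantelli lemma.

\emph{Step 2: a stationary operator.} Let $h_0(\ell,\eta,q)=h_\infty(\ell,\eta,q,q+\ell+\eta)$. On its support $|q|+|\ell+\eta|\lesssim1$. So~\eqref{eq:hbounds} and $\Gamma>d/2$ give $h_0\in H^1(\R^{3d})$. Let $\Phi$ be its inverse Fourier transform, and define the kernel
\[
 \Xi(x,x')=\iint\Phi(x-u,x-v,x-x')\,W_1(\mathrm du)W_2(\mathrm dv)
\]
as a double Wiener--It\^o integral. For $b\in L^2$,
\begin{equation}\label{eq:bXi}
 \E\norm{b\,\Xi}_{\Sch_2}^2=\iota\norm b_2^2\norm{h_0}_2^2 .
\end{equation}
The Fourier kernel of $\varphi(\cdot/L)\Xi$ is that of $A_L$ with $h_0$ in place of $h_L$. By~\eqref{eq:hbounds},
\[
 \iiint|h_L(\ell,\eta,q,q+\ell+\eta+z)-h_0(\ell,\eta,q)|^2\dd\ell\dd\eta\dd q\lesssim L^{-4}+\min\{1,|z|^2\}.
\]
Step functions belong to $H^{1/4}$, and so
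\begin{equation}\label{eq:err1}
 \E\norm{A_L-\varphi(\cdot/L)\Xi}_{\Sch_2}^2\lesssim L^d\int|k(z)|^2\bigl(L^{-4}+\min\{1,|z/L|^2\}\bigr)\dd z\lesssim L^{d-1/2}.
\end{equation}

\emph{Step 3: independent boxes.} For a cube $E$ of side $J\in\Dyd$, define $\Xi_E$ by restricting all of $x,x',u,v$ to $E$. Disjoint cubes give independent operators on orthogonal subspaces, and the law of the singular values depends only on $J$. Moreover,
\begin{equation}\label{eq:box}
 \E\norm{\one_E\Xi-\Xi_E}_{\Sch_2}^2\le2\int_{\R^{3d}}|\Phi(z)|^2\,\bigl|\{x\in E:\operatorname{dist}(x,\partial E)\le|z|\}\bigr|\dd z\lesssim J^{d-1}.
\end{equation}
If a cube $E'$ of dyadic side $J'\ge J$ is tiled by cubes $E$ of side $J$, it follows that
\begin{equation}\label{eq:box2}
 \E\Bigl\|\Xi_{E'}-\bigoplus_{E\subset E'}\Xi_E\Bigr\|_{\Sch_2}^2\le C_1^2\,(J')^d/J .
\end{equation}
Put $F^J(t)=J^{-d}\,\E\,\fn(t,\Xi_E)$, so that $F^J(t)\lesssim t^{-2}$. By~\eqref{eq:box2} and Lemma~\ref{lem:standard}(i),
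\[
 F^{J_1}(t+\delta)\le F^{J_2}(t)+C_1^2\delta^{-2}/\min\{J_1,J_2\}.
\]
Thus $\limsup_JF^J(t+\delta)\le\liminf_JF^J(t)$ for all $t,\delta>0$. Hence $F^J\Rightarrow F_\theta$ for some $F_\theta$.

\emph{Step 4: the law of large numbers.} Choose $J\in\Dyd$ with $J\le\sqrt L<2J$, and tile $\R^d$ by cubes $E$ of side $J$. Let $\varphi_E$ be the value of $\varphi(\cdot/L)$ at the center of $E$. The functions $\varphi(\cdot/L)$ and $\sum_E\varphi_E\one_E$ differ on a set of measure $O(L^{d-1}J)$. Put $A_L'=\bigoplus_E\varphi_E\Xi_E$. Then \eqref{eq:bXi}--\eqref{eq:box} give
\[
 L^{-d}\,\E\norm{A_L-A_L'}_{\Sch_2}^2\lesssim L^{-1/2}.
\]
This is summable in $L$. So almost surely $L^{-d}\fn(\delta,A_L-A_L')\to0$ for all $\delta>0$.

The number $\fn(t,A_L')$ is a sum of $O((L/J)^d)$ independent terms. Each is at most $Ct^{-2}\norm{\Xi_E}_{\Sch_2}^2$, and so has second moment $O_t(J^{2d})$ by hypercontractivity. The variance of $L^{-d}\fn(t,A_L')$ is therefore $O_t((J/L)^d)$, which is summable. Its mean is
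\[
 (J/L)^d\sum_{E:\,\varphi_E\ne0}F^J(t/|\varphi_E|).
\]
Since $\varphi$ takes finitely many values, this tends to $F_\theta[\varphi](t)$ for all but countably many $t$. Apply Borel--Cantelli on a countable dense set of such $t$, and then Lemma~\ref{lem:stability} with $A_L^i=A_L'$. This proves the convergence.

\emph{Step 5: positivity.} By nondegeneracy and continuity, we can choose $\theta$ with $h_0\ne0$. By~\eqref{eq:bXi} and~\eqref{eq:box}, $J^{-d}\E\norm{\Xi_E}_{\Sch_2}^2\to\iota\norm{h_0}_2^2$. Fix $J$ so large that this quantity exceeds $C_1^2/J$. Let $g(s)=\min\{(s-t_0)_+,t_1\}$. By monotone convergence, for small $t_0>0$ and large $t_1$,
\[
 c:=\Bigl(J^{-d}\,\E\sum_jg(s_j(\Xi_E))^2\Bigr)^{1/2}-C_1J^{-1/2}>0 .
\]
The function $g$ is $1$-Lipschitz. Mirsky's inequality and~\eqref{eq:box2} give, for all $J'\ge J$,
\[
 t_1^2F^{J'}(t_0)\ge(J')^{-d}\,\E\sum_jg(s_j(\Xi_{E'}))^2\ge c^2 .
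\]
Hence $F_\theta>0$ on $(0,t_0)$.
\end{proof}

\subsection{Removal of the window and the Weyl law}

\begin{theorem}[Weyl law]\label{thm:weyl}
Assume~\eqref{eq:range}, and let the family be self-similar and nondegenerate. There is a deterministic, nonincreasing, right-continuous function $\cN:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:scaling}
 \cN(2^{-\kappa}t)=2^d\cN(t)
\end{equation}
such that, for every $\varphi\in\cE_p$, almost surely
\begin{equation}\label{eq:weyl}
 L^{-d}\fn(\cdot,L^\kappa\cT[\varphi])\Rightarrow\cN[\varphi]\qquad(L\to\infty,\ L\in\Dyd).
\end{equation}
Consequently there are deterministic $c_1,c_2>0$, independent of $\varphi$, such that almost surely
\begin{equation}\label{eq:twosided}
 c_1\norm\varphi_{L^p}\le\liminf_jj^{1/p}s_j(\cT[\varphi])\le\limsup_jj^{1/p}s_j(\cT[\varphi])\le c_2\norm\varphi_{L^p}.
\end{equation}
If the symbol is homogeneous, then $\cN(t)=c_*t^{-p}$ with $c_*>0$, and $j\,s_j(\cT[\varphi])^p\to c_*\norm\varphi_{L^p}^p$ almost surely.
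\end{theorem}

\begin{proof}
First let $\varphi$ be a step function, and write $\cT=\cT[\varphi]$. Choose $\eps>0$ so small that~\eqref{eq:range} survives a change of $\beta$ or $\sigma$ by $\eps$. Put $p_\pm=d/(\kappa\mp\eps)$. By Theorem~\ref{thm:upper}, the variables
\begin{equation}\label{eq:nearby}
 Z_\pm=\norm{\br D^{\pm\eps}\cT}_{p_\pm,\infty}+\norm{\cT\br D^{\pm\eps}}_{p_\pm,\infty}
\end{equation}
have all moments. Let $\theta_i$ be a window equal to one on $\{2^{-i}\le|\xi|\le2^i\}$. For $L\ge2^i$, separating high and low frequencies gives
\[
 1-\theta_i(D/L)=b_+(D)\br D^{\eps}+b_-(D)\br D^{-\eps},\qquad \norm{b_\pm}_\infty\lesssim2^{-i\eps}L^{\mp\eps}.
\]
Use this in the identity $\cT-\theta\cT\theta=(1-\theta)\cT+\theta\cT(1-\theta)$. It shows that $L^\kappa\cT-A_{L,\theta_i}[\varphi]$ is a sum of four operators, each with $\Sch_{p_\pm,\infty}$ quasi-norm $O(2^{-i\eps}L^{\kappa\mp\eps}Z_\pm)$. Since $(\kappa\mp\eps)p_\pm=d$,
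\[
 L^{-d}\fn\bigl(\delta,L^\kappa\cT-A_{L,\theta_i}[\varphi]\bigr)\lesssim\sum_\pm\bigl(\delta^{-1}2^{-i\eps}Z_\pm\bigr)^{p_\pm}.
\]
So Lemma~\ref{lem:stability} applies almost surely. The choice $\varphi=\one_{[0,1)^d}$ shows that $F_{\theta_i}\Rightarrow\cN$ for some deterministic $\cN$. For any step function, $F_{\theta_i}[\varphi]$ is a finite sum, so $F_{\theta_i}[\varphi]\Rightarrow\cN[\varphi]$. This proves~\eqref{eq:weyl} for step functions.

Keep $\varphi=\one_{[0,1)^d}$. Replacing $L$ by $2L$ in~\eqref{eq:weyl} gives~\eqref{eq:scaling}. Multiplication by contractions does not increase singular values, so $\cN\ge F_\theta$ for every window, and $\cN\not\equiv0$. Monotonicity and~\eqref{eq:scaling} now imply
\begin{equation}\label{eq:Nsize}
 t^{-p}\lesssim\cN(t)\lesssim t^{-p}.
\end{equation}
For a homogeneous symbol, the same argument gives the same limit along $L_0\Dyd$. Hence $\cN(L_0^{-\kappa}t)=L_0^d\cN(t)$ for all $L_0>0$, that is, $\cN(t)=c_*t^{-p}$.

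For general $\varphi\in\cE_p$, choose step functions $\varphi_i$ with $\sum_i\norm{\varphi-\varphi_i}_{\cE_p}^p<\infty$. Then $\varphi_i\to\varphi$ almost everywhere, and $\sup_i|\varphi_i|\in L^p$. By~\eqref{eq:cwikel}, almost surely
\[
 \sup_LL^{-d}\fn(\delta,L^\kappa\cT[\varphi-\varphi_i])\le\delta^{-p}\norm{\cT[\varphi-\varphi_i]}_{p,\infty}^p\longrightarrow0 .
\]
By~\eqref{eq:Nsize}, Fatou's lemma applies in both directions and gives
\[
 \cN[\varphi](t)\le\liminf_i\cN[\varphi_i](t)\le\limsup_i\cN[\varphi_i](t)\le\cN[\varphi](t-).
\]
Lemma~\ref{lem:stability} now proves~\eqref{eq:weyl}.

By~\eqref{eq:weyl}, \eqref{eq:Nsize}, and monotonicity, the lower and upper limits of $t^p\fn(t,\cT[\varphi])$ as $t\to0$ are comparable to $\norm\varphi_p^p$. This is~\eqref{eq:twosided}. In the homogeneous case the limit in~\eqref{eq:weyl} is continuous, so the convergence is uniform on $[1,2^\kappa]$. Thus $t^p\fn(t,\cT[\varphi])\to c_*\norm\varphi_p^p$ as $t\to0$, which is equivalent to the last assertion.
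\end{proof}

\begin{proposition}[The constant for $p=2$]\label{prop:constant}
If the symbol is homogeneous and $\kappa=d/2$, then
\[
 c_*=\frac\iota d\int_{|q|=1}G(q)\dd S(q),\qquad
 G(q)=\iint|n|^{2\beta}\,|\fm(\ell,n-q-\ell,q,n)|^2\dd\ell\dd n .
\]
\end{proposition}

\begin{proof}
Take $\varphi=\one_{[0,1)^d}$ and $\cT=\cT[\varphi]$. Let $E_L$ be the projection onto frequencies $|q|\le L$, and consider the norm $\norm A_{(L)}=(\sum_{j\le L^d}s_j(A)^2)^{1/2}$. By~\eqref{eq:nearby},
\[
 s_j(\cT(1-E_L))\lesssim Z_+L^{-\eps}j^{-1/2+\eps/d},\qquad
 s_j(\cT E_L)\lesssim Z_-L^{\eps}j^{-1/2-\eps/d}.
\]
Sum the squares of the first bound over $j\le L^d$, and of the second over $j>L^d$. This shows that $\norm\cT_{(L)}-\norm{\cT E_L}_{\Sch_2}$ is bounded in $L^2(\Omega)$. By Theorem~\ref{thm:weyl}, $\norm\cT_{(L)}^2/\log L\to dc_*$ almost surely, and this ratio is dominated by $C\norm\cT_{2,\infty}^2$. Hence $\E\norm{\cT E_L}_{\Sch_2}^2\sim dc_*\log L$.

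On the other hand, $\E\norm{\cT E_L}_{\Sch_2}^2=\iota\int_{|q|\le L}g(q)\dd q$, where
\[
 g(q)=\br q^{-2\sigma}\iiint|k(z)|^2\br n^{2\beta}|\fm_0(\ell,n-q-\ell-z,q,n)|^2\dd\ell\dd n\dd z .
\]
Rescale $\ell$ and $n$ by $r$. For $|q|=1$, dominated convergence shows that $r^dg(rq)\to G(q)$ boundedly as $r\to\infty$. A majorant is
\[
 C|k(z)|^2(|n|^{2\beta}+\br n^{2\beta})|\ell|^{-2\Gamma}\one_{\{1+|n|\le C|\ell|\}},
\]
which is integrable because \eqref{eq:range} and $\kappa=d/2$ give $-d/2<\beta<\Gamma-d$. Integrate in polar coordinates and compare the coefficients of $\log L$.
\end{proof}

\subsection{Necessary conditions on the localizer}

\begin{theorem}[Necessity of $L^p$]\label{thm:necessity}
Under the hypotheses of Theorem~\ref{thm:weyl}, there is $c>0$ such that, for every $\varphi\in L^2_{\rm uloc}$, almost surely
\[
 \norm{\cT[\varphi]}_{p,\infty}\ge c\norm\varphi_{L^p}.
\]
Either side may be infinite.
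\end{theorem}

\begin{proof}
Fix a window. Only blocks with $Q\sim M\sim L$ and $N\gtrsim L$ contribute to $A_{L,\theta}[\varphi]$. By~\eqref{eq:repr}, this operator is a sum of terms $L^\kappa N^{-\Gamma}c_\nu\Theta_1\varphi V_{N,\nu}\Theta_2$, whose convolution kernels satisfy
\[
 |\vartheta_1(x)|\lesssim\br\nu^{d+1}L^{\beta+d}\br{Lx}^{-d-1},\qquad
 \norm{\vartheta_2}_2\lesssim L^{d/2-\sigma}.
\]
The coefficients $c_\nu$ decay faster than any power. Apply~\eqref{eq:kernel} and sum over $N$ and $\nu$ by the triangle inequality. For every measurable set $E$, this gives
\begin{equation}\label{eq:local}
 L^{-d}\,\E\norm{\one_EA_{L,\theta}[\varphi]}_{\Sch_2}^2\lesssim_\theta\int|\varphi(y)|^2\int_EL^d\br{L(x-y)}^{-2d-2}\dd x\dd y .
\end{equation}

Let $E$ be a large cube with integer vertices. Choose step functions $\varphi_i$, supported in $E$, with $\sum_i\norm{\varphi-\varphi_i}_{L^2(E)}^2<\infty$. Put
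\[
 R_{L,i}=\one_EA_{L,\theta}[\varphi]-A_{L,\theta}[\varphi_i]=\one_EA_{L,\theta}[\varphi-\varphi_i]-\one_{E^c}A_{L,\theta}[\varphi_i],
\]
and let $Z_i=\liminf_LL^{-d}\norm{R_{L,i}}_{\Sch_2}^2$. By~\eqref{eq:local}, dominated convergence, and Fatou's lemma, $\E Z_i\lesssim\norm{\varphi-\varphi_i}_{L^2(E)}^2$. Thus $Z_i\to0$ almost surely. Lemma~\ref{lem:standard}(i) gives
\[
 L^{-d}\fn(2,A_{L,\theta}[\varphi_i])\le\norm{\cT[\varphi]}_{p,\infty}^p+L^{-d}\norm{R_{L,i}}_{\Sch_2}^2 .
\]
By Proposition~\ref{prop:window}, almost surely $F_\theta[\varphi_i](2)\le\norm{\cT[\varphi]}_{p,\infty}^p+Z_i$.

The function $F_\theta$ is lower semicontinuous, and $\varphi_i\to\one_E\varphi$ almost everywhere. Fatou's lemma therefore gives $F_\theta[\one_E\varphi](2)\le\norm{\cT[\varphi]}_{p,\infty}^p$. Let $E$ increase to $\R^d$, and then let $\theta$ run through the windows used in Theorem~\ref{thm:weyl}. Another application of Fatou's lemma gives $\cN[\varphi](2)\le\norm{\cT[\varphi]}_{p,\infty}^p$. Conclude by~\eqref{eq:Nsize}.
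\end{proof}

\begin{theorem}[Necessity of logarithmic decay]\label{thm:log}
Let $\Gamma>d/2$, and let the family be self-similar and nondegenerate. Let $\varphi(x)=\phi(|x|)$, where $\phi\ge0$ is bounded and nonincreasing and $\limsup_{R\to\infty}\phi(R)\log R=\infty$. Then there are $f,g\in\mathcal S_0$ whose translates $f_y=f(\cdot-y)$ and $g_y=g(\cdot-y)$ satisfy
\[
 \sup_y|\br{\cB[\varphi]f_y,g_y}|=\infty\qquad\text{almost surely.}
\]
In particular, $\cB[\varphi]$ is almost surely unbounded between any two Sobolev spaces.
\end{theorem}

\begin{proof}
For the constant localizer $1$ we have $k=\delta$, and
\[
 \br{\cB[1]f_y,g_y}=\iint G(u-y,v-y)\,W_1(\mathrm du)W_2(\mathrm dv).
\]
Here $G\in L^2(\R^{2d})$ is the Fourier transform of
\[
 (\ell,\eta)\longmapsto\int\fm_0(\ell,\eta,q,q+\ell+\eta)\widehat f(q)\overline{\widehat g(q+\ell+\eta)}\dd q .
\]
By nondegeneracy, we can choose narrow bumps $\widehat f,\widehat g$ so that $G\ne0$. After multiplying $f$ by a constant, we may assume $\operatorname{Re}G\ne0$. By~\eqref{eq:repr}, \eqref{eq:fields}, and the rapid decay of $c_\nu$, every bounded function $b$ satisfies
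\begin{equation}\label{eq:test}
 \E|\br{\cB[b]f_y,g_y}|^2\lesssim\int\br{x-y}^{-d-2}|b(x)|^2\dd x .
\end{equation}

Let $R\to\infty$ along a sequence on which $\phi(R)\log R\to\infty$. Divide $[0,R]$ into $\lfloor\sqrt R\rfloor$ equal intervals. On one of them, $\phi$ varies by $O(R^{-1/2})$. So there is a ball of radius $\sqrt R/2$ on which $\varphi=c_R+O(R^{-1/2})$, where $\phi(R)\le c_R\le\phi(0)$. In the concentric ball of half the radius, choose a set $\mathcal Y_R$ of about $R^{1/4}/4$ points at mutual distances greater than $R^{1/4}$.

Let $G_R$ be the restriction of $G$ to $\{|u|,|v|<R^{1/4}/2\}$, and let $Z_y$ be the double integral of $G_R(u-y,v-y)$. The variables $Z_y$, $y\in\mathcal Y_R$, are independent and identically distributed. By~\eqref{eq:test} with $b=\varphi-c_R$,
\[
 \bigl\|\br{\cB[\varphi]f_y,g_y}-c_RZ_y\bigr\|_{L^2(\Omega)}\lesssim R^{-1/2}+c_R\norm{G-G_R}_2=o(c_R),
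\]
uniformly in $y\in\mathcal Y_R$. By hypercontractivity with $\gamma=\log R$, the maximum of these errors over $\mathcal Y_R$ has expectation $o(c_R\log R)$.

Diagonalize $\operatorname{Re}Z_y=\sum_i\lambda_i(\xi_i^2-1)$, with independent standard Gaussians $\xi_i$ and with $|\lambda_1|$ maximal. Since $G_R\to G$ in $L^2$, the number $|\lambda_1|$ is bounded below and $\sum_i\lambda_i^2$ is bounded above for large $R$. The terms with $i\ge2$ are independent of $\xi_1$, and their sum is bounded by a constant with probability at least $1/2$. Hence $\mathbb P(|Z_y|>t)\ge ce^{-Ct}$ for all $t>0$. By independence, for a small $c'>0$ we have $\max_{\mathcal Y_R}|Z_y|\ge c'\log R$ with probability tending to one. The supremum in the theorem therefore exceeds $\frac12c'c_R\log R$ with probability tending to one, and $c_R\log R\to\infty$.
\end{proof}

\subsection{Galerkin cutoffs and the Volterra operator}\label{sec:volterra}

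Let $c\in C_c^\infty(\R^d)$ equal one on the unit ball. For $\Lambda\in\Dyd$, define $\cB_\Lambda$ and $\cT_\Lambda$ by multiplying each amplitude by $c(\ell/\Lambda)c(\eta/\Lambda)$. The synthesis maps are left unchanged.

\begin{corollary}[Optimal ideal of convergence]\label{cor:galerkin}
Assume~\eqref{eq:range}, $K>4\max\{d,\kappa\}$, and $\varphi\in\cE_p\cap L^\infty$. For every admissible family and every $r>p$, one has $\cT_\Lambda\to\cT$ in $\Sch_r$, almost surely and in all moments. For a nondegenerate self-similar family and $\varphi\ne0$, almost surely $\cT\notin\Sch_p$.
\end{corollary}

\begin{proof}
On $\mathcal A_N$, the function $c(\cdot/\Lambda)$ vanishes unless $N\lesssim\Lambda$, so its normalized derivatives are uniformly bounded. It equals one unless $N\gtrsim\Lambda$. Hence $\Lambda^\eps(\cT-\cT_\Lambda)$ comes from an admissible family with $\Gamma-\eps$ in place of $\Gamma$, uniformly in $\Lambda$. For small $\eps$, the range~\eqref{eq:range} is preserved, $p'=d/(\kappa-\eps)<r$, and $\varphi\in\cE_{p'}$. By~\eqref{eq:cwikel}, $\norm{\cT-\cT_\Lambda}_{\Sch_r}$ is $O(\Lambda^{-\eps})$ in every finite $L^\gamma(\Omega)$, and this bound is summable in $\Lambda$. The last claim follows from~\eqref{eq:twosided}.
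\end{proof}

Now let an admissible family depend on $u=(t,s)$, $0\le s\le t\le T$, with uniform constants. Call it \emph{time-regular} if for every $\eps>0$ there is $\delta>0$ such that the increments of the synthesis maps in operator norm, and of the rescaled amplitudes in $C^K$, are $O(N^\eps|u-u'|^\delta)$. This is the time hypothesis in~\cite[Assumption~3.1]{Z1}. The operator and spaces considered there are
\[
 \cV w(t)=\int_0^t\cB(t,s)w(s)\dd s,\qquad
 \mathbb X=C_TL^2\cap L_T^\infty B^\sigma_{2,\infty},\qquad
 \mathbb Y=C_TH^\beta\cap L_T^1B^\zeta_{2,\infty}.
\]

\begin{corollary}[Consequences for the Volterra operator]
Let $\Gamma>d/2$, $\sigma>\max\{0,d-\Gamma\}$, and $\beta,\zeta<\Gamma-d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let the family be time-regular, and let $|\varphi(x)|\lesssim1/\log(e+|x|)$. Then $\cV:\mathbb X\to\mathbb Y$ is almost surely bounded, and $\cV_\Lambda\to\cV$ in operator norm, almost surely and in all moments.
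\item Let the family be time-independent, self-similar, and nondegenerate, for example~\eqref{eq:example}. If $\varphi$ is as in Theorem~\ref{thm:log}, then $\cV$ is almost surely unbounded. If $\varphi\in\cE_p$, then almost surely, for all large $j$,
\[
 \inf_{\operatorname{rank}F<j}\norm{\cV-F}_{\mathbb X\to\mathbb Y}\gtrsim T\norm\varphi_{L^p}\,j^{-1/p}.
\]
The infimum is taken for each realization, so $F$ may depend on the noise.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose $\sigma'$ with $\max\{0,d-\Gamma\}<\sigma'<\sigma$, and put $\beta'=\max\{\beta,\zeta\}$. Then $\mathbb X\subset C_TH^{\sigma'}$ and $C_TH^{\beta'}\subset\mathbb Y$, and $(\beta',\sigma')$ satisfies~\eqref{eq:range}. The blocks are trilinear in $(m,S_1,S_2)$. So $|u-u'|^{-\delta}(\cB(u)-\cB(u'))$ is a sum of three operators coming from uniformly admissible families with exponent $\Gamma-\eps$. By~\eqref{eq:logupper},
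\[
 \bigl\|\norm{\cB(u)-\cB(u')}_{H^{\sigma'}\to H^{\beta'}}\bigr\|_{L^\gamma}\lesssim_\gamma|u-u'|^\delta .
\]
Kolmogorov's chaining argument on dyadic times, with $\gamma\delta>2$, gives a norm-continuous version of $\cB$ whose supremum has all moments. The same argument applies to $\Lambda^\eps(\cB-\cB_\Lambda)$ with exponent $\Gamma-2\eps$, uniformly in $\Lambda$. Integration in $s$ and Borel--Cantelli prove (i).

For (ii), restrict $\cV$ to constant paths in $H^\sigma$, which embed in $\mathbb X$, and evaluate at time $T$. The result is $T\cB[\varphi]:H^\sigma\to H^\beta$. These two operations are bounded and do not increase rank. Apply Theorem~\ref{thm:log} and~\eqref{eq:twosided}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} N.~Berestycki and M.~D.~Wong, \emph{Weyl's law in Liouville quantum gravity}, arXiv:2307.05407.
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
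\bibitem{BS77} M.~Sh.~Birman and M.~Z.~Solomyak, \emph{Estimates of singular numbers of integral operators}, Russian Math. Surveys \textbf{32} (1977), 15--89.
\bibitem{BS87} M.~Sh.~Birman and M.~Z.~Solomyak, \emph{Spectral Theory of Self-Adjoint Operators in Hilbert Space}, Reidel, 1987.
\bibitem{Cwikel} M.~Cwikel, \emph{Weak type estimates for singular values and the number of bound states of Schr\"odinger operators}, Ann. of Math. \textbf{106} (1977), 93--100.
\bibitem{DNY} Y.~Deng, A.~R.~Nahmod, and H.~Yue, \emph{Random tensors, propagation of randomness, and nonlinear dispersive equations}, Invent. Math. \textbf{228} (2022), 539--686.
\bibitem{FK} T.~Fack and H.~Kosaki, \emph{Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. \textbf{123} (1986), 269--300.
\bibitem{GKO} M.~Gubinelli, H.~Koch, and T.~Oh, \emph{Paracontrolled approach to the three-dimensional stochastic nonlinear wave equation with quadratic nonlinearity}, J. Eur. Math. Soc. \textbf{26} (2024), 817--874.
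\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{MP} M.~B.~Marcus and G.~Pisier, \emph{Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes}, Acta Math. \textbf{152} (1984), 245--301.
\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{PF} L.~Pastur and A.~Figotin, \emph{Spectra of Random and Almost-Periodic Operators}, Springer, 1992.
\bibitem{RS} R.~Rochberg and S.~Semmes, \emph{Nearly weakly orthonormal sequences, singular value estimates, and Calder\'on--Zygmund operators}, J. Funct. Anal. \textbf{86} (1989), 237--306.
\bibitem{Z1} G.~Zhao, \emph{Localized centered second-chaos operators}, arXiv:2606.26065.
\bibitem{Z2} G.~Zhao, \emph{Random tensor estimates and deterministic diagonal resolutions for mixed paracontrolled operators}, arXiv:2606.16662.
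\bibitem{Z3} G.~Zhao, \emph{Algebraic transfer of Gaussian chaoses: moment geometry and spectral ideals}, arXiv:2607.16724.
\end{thebibliography}

\end{document}
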